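# Minimax Estimation of SVCCA Similarity with Limited Neurons and a Known Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing a model with a brain area means estimating a population-level similarity from the $N$ neurons that were recorded. Kang, Canatar and Chung argued that, for power-law spectra, only about $\sqrt N$ sample eigenvectors stay localized. This suggests recording order $k^2$ neurons to compare $k$ components. We determine what the best possible estimator needs, for SVCCA in their Gaussian sampling model with known population eigenvalues and unknown eigenvectors.

For eigenvalues $j^{-\alpha}$ with $\alpha\ge1$, $P\ge 2k$ stimuli and $N\ge C\log P$, we find the minimax error of rank-$k$ SVCCA up to constants. The index $\sqrt N$ is the limit for estimating individual overlaps. The similarity itself can be estimated consistently exactly when $k=o(N(\log N)^{2/\alpha})$, so fewer neurons than components can suffice. For an arbitrary positive spectrum and a logarithmic minimum sample size, an explicit linear program gives the worst-case error over model subspaces. This holds up to a power of an iterated logarithm in $N$ and a logarithmic number of components in the error.

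## 1 Introduction

A recording contains a small fraction of the neurons in an area, and similarity scores computed from it can be far from their population values. Kang, Canatar and Chung [1] traced this distortion to the delocalization of sample eigenvectors. They posed a *backward problem*: given the population eigenvalues, infer the population overlaps between brain and model. Their method recovers the overlaps of the localized eigenvectors. For the power-law spectra seen in cortex [3], their two-peak approximation puts the number of these at order $\sqrt N$.

This leaves open the question that matters most for planning an experiment. When eigenvectors delocalize, is the information about similarity lost, or could another estimator recover it?

We answer this question for SVCCA [2], in the sampling model of [1] and with the spectrum given. Sampling mixes the eigenvectors inside a window around the truncation point. Within that window only a few polynomial moments of the overlaps can be recovered in the worst case, and these moments determine the achievable error.

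### 1.1 Contributions

- **The backward problem for general spectra.** Theorem 1 bounds the worst-case error from both sides by the same linear program. The bounds differ by a power of $\log\log$ in the number of neurons and by an additive logarithm.
- **The exact rate for power laws.** Theorem 2 removes both losses for eigenvalues $j^{-\alpha}$, $\alpha\ge1$, when $P\ge2k$ and $N\ge C\log P$. The rate changes form at $k=\sqrt N$ and at $k=N$.
- **A neuron count.** For these spectra, fixed small accuracy and large $k$, order $k/(\log k)^{2/\alpha}$ neurons are necessary and sufficient (Corollary 3).

### 1.2 Related Works

Sampling corrections are available for CKA [4] and, with non-asymptotic variance bounds, for the centered kernel distance [5]. These measures are built from quadratic functions of the Gram matrices, whereas SVCCA involves a sharp spectral cutoff. Estimation of shape distances is studied in [6].

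Linear functionals of spectral projectors have been estimated by contour integration [7] and by bias reduction [8, 9, 10]. These results require the target eigenvalues to be separated from the rest. For power laws, relative perturbation theory [11] reaches $k\approx\sqrt N$ up to logarithms. We know of no earlier matching bounds for SVCCA once the eigenvalues near the cutoff have merged.

Several of our tools have precedents.

- The duality between polynomial approximation and moment matching is standard in functional estimation [13, 14].
- Moment methods estimate covariance spectra from fewer samples than dimensions [12]. Recent work gives lower bounds and optimal rates for quantum spectra [15, 16]. In those problems the eigenvalues are the unknown, while here they are given.
- Moment-preserving paths of spectra appear in the lower bounds of [17]. Lemma 6 is a quantitative relative of the connectedness of Vandermonde varieties, due to Arnold, Givental and Kostov [20].
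- Our unbiased characteristic polynomial is a finite free deconvolution in the sense of [18]. We analyze it by Hoeffding's decomposition [21].
- Differentiating a perturbed log-determinant to obtain a weighted resolvent is also used in [19].

## 2 Notation & Problem Setup

Only population eigencomponents appear below, so we drop the tildes that [1] places on them. The population Gram matrix on $P$ stimuli is
$$\Sigma=\sum_{j=1}^P\lambda_j\,|u_j\rangle\langle u_j|,\qquad \lambda_1\ge\dots\ge\lambda_P>0 .$$
The known null direction created by centering is removed. After rescaling by $\sqrt N$, the Gaussian projection model of [1] says that the recording $X\in\mathbb R^{P\times N}$ has independent $\mathcal N(0,\Sigma)$ columns.

The model is fully observed. Let $B$ project onto its $\ell$ retained eigenvectors $w_1,\dots,w_\ell$, and let $\tilde M_{ja}=\langle u_j|w_a\rangle^2$ be the population cross-overlaps. Fix $k<P$ with $\lambda_k>\lambda_{k+1}$, and set
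$$b_j=\sum_{a\le \ell}\tilde M_{ja}\in[0,1],\qquad T=\sum_{j\le k}b_j,\qquad \mathrm{SVCCA}=\frac{T}{\min(k,\ell)} .$$

The **minimax error** $\mathcal E_N(k,\ell)$ is the infimum of those $\varepsilon$ for which some estimator $\hat T(X,B,\lambda)$ satisfies
$$\Pr\big(|\hat T-T|\le\varepsilon\big)\ge 3/4\quad\text{for every eigenbasis }(u_j).$$
By rotation invariance it depends on $B$ only through $\ell$. It is nonincreasing in $N$.

The letters $c,C$ denote positive constants that may change from line to line. They are absolute for general spectra and depend only on $\alpha$ for power laws. We write $\asymp$ for equality up to such constants.

## 3 Theoretical Background and Main Result

For complex $z$, define
$$r(z)=\sum_{j}\frac{\lambda_j^2}{|\lambda_j-z|^2}.$$
On the real axis, $r(z)<N$ is the criterion used in [1] for a gap in the sample spectrum. After all nearby gaps have closed, this inequality still holds far enough from the axis.

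Put $x=\lambda_k$. For $n>0$, let $\rho=\rho_n$ be the unique positive solution of $r(x+i\rho)=n$. Define rescaled eigenvalues and the **window** by
$$v_j=(\lambda_j-x)/\rho,\qquad W=\{j:|v_j|\le1\}.$$
Minimizing over real polynomials $p(v)=\sum_lp_lv^l$, set
$$\Delta_n=\min_p\Big\{\sum_{j\in W}\big|\mathbf 1_{j\le k}-p(v_j)\big|+\sum_l2^l|p_l|\Big\}.\tag{1}$$
By linear programming duality,
$$\Delta_n=\max\Big\{\sum_{j\in W,\ j\le k}s_j\ :\ s\in[-1,1]^W,\ \ \Big|\sum_{j\in W}s_jv_j^l\Big|\le2^l\ \text{ for all } l\ge0\Big\}.\tag{2}$$
Constraints with $2^l\ge P$ hold automatically, so the program is finite. Since $v_k=0$, we have $1\le\Delta_n\le|W|$. In words, $\Delta_n$ is the largest amount of overlap that can be moved across the cutoff while nearly preserving the low moments in the window.

**Theorem 1 (general spectra).** There is an absolute constant $C$ such that the following holds for every positive spectrum with $\lambda_k>\lambda_{k+1}$ and every $n\ge C\log\big(P\log(e\lambda_1/\lambda_P)\big)$.

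(a) If $N\le n/C$, then $\mathcal E_N(k,\lfloor P/2\rfloor)\ge\Delta_n/8-C$.

(b) If $N\ge Cn(\log\log nP)^5$, then $\mathcal E_N(k,\ell)\le C(\Delta_n+\log n)$ for every $\ell$.

Part (b) is proved in Appendix A and part (a) in Appendix B. We add three remarks.

– No regularity of the spectrum is required, so broken power laws are covered. So is independent white Gaussian trial noise of known variance, which shifts the eigenvalues and preserves the eigenvectors.

– Delocalization need not be costly. Suppose the $v_j$ in the window take only $q$ distinct values, at mutual distance at least $\delta$. Lagrange interpolation gives $\Delta_n\le q(3/\delta)^{q-1}$, however many eigenvectors the window contains.

– All upper bounds in this paper extend to independent non-Gaussian neurons $\Sigma^{1/2}\xi$ with $\mathbb E\xi\xi^\top=I$ and $\operatorname{Var}(\xi^\top A\xi)\le\kappa\|A\|_F^2$ for every real $A$. The constants then depend on $\kappa$. The proofs use no other property of the Gaussian law.

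## 4 Applying the Theory to Representational Similarity

### 4.1 How Many Components Can Be Compared?

**Theorem 2 (power laws).** Let $\lambda_j=j^{-\alpha}$ with $\alpha\ge1$. Suppose $P\ge2k$ and $N\ge C\log P$.

(a) The minimax error of rank-$k$ SVCCA is
$$\frac{\mathcal E_N(k,k)}{k}\asymp\begin{cases}N^{-1/2},& k\le\sqrt N,\\[4pt] \dfrac{k}{N\log(ek^2/N)},&\sqrt N\le k\le N,\\[10pt] \min\Big\{1,\dfrac{(k/N)^{\alpha/2}}{\log N}\Big\},&k\ge N.\end{cases}$$

(b) The minimax error for a single overlap $\tilde M_{ka}$, defined in the same way, is of order $\min\{1,k/\sqrt N\}$.

The proof is in Appendix C. Part (b) turns the $\sqrt N$ law of [1] into a limit on every estimator of individual overlaps. Part (a) shows that, for the similarity itself, $\sqrt N$ only marks the end of the parametric rate. Solving (a) for $N$ gives the following.

**Corollary 3.** Under the assumptions of Theorem 2, as $N\to\infty$, SVCCA can be estimated with vanishing error if and only if
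$$k=o\big(N(\log N)^{2/\alpha}\big).$$
For fixed sufficiently small $\varepsilon$, all large $k$, and $2k\le P\le e^{\sqrt k}$, the number of neurons needed for accuracy $\varepsilon$ is of order $k/(\varepsilon\log k)^{2/\alpha}$.

The three regimes reflect the size of the window. For $k\ll\sqrt N$ it holds a single eigenvalue. For $\sqrt N\ll k\ll N$ it holds $w\asymp k^2/N$ eigenvalues, and $\log w$ moments resolve them in groups of $w/\log w$. For $k\gg N$ it contains the whole tail of the spectrum. The cutoff then lies near the lower end of that tail, where polynomials have finer resolution.

### 4.2 Backward Problem: A Determinant Estimator

The upper bounds estimate the weighted resolvent
$$\mathfrak m(z)=\sum_j\frac{b_j}{z-\lambda_j}.$$
With $D(t,s)=\det(I+t(I+sB)\Sigma)$, we have
$$\mathfrak m(z)=\frac1z\Big(\ell-\partial_s\log D(-1/z,s)\big|_{s=0}\Big).$$
Let $e_q$ be the $q$th elementary symmetric function of the eigenvalues of a matrix, and let $(N)_q=N(N-1)\cdots(N-q+1)$. Near a point $z_0$, the estimator has three steps.

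1. Form $\displaystyle\hat D(t,s)=\sum_{q=0}^N\frac{t^q}{(N)_q}\,e_q\big(X^\top(I+sB)X\big)$.
2. Put $\tau=\sum_{\lambda_j\le|z_0|/4}\lambda_j$. Let $\hat H(t,s)$ be the degree-$N$ Taylor polynomial in $t$ of $e^{-\tau t}\hat D(t,s)$.
3. Return $\hat{\mathfrak m}(z)=z^{-1}\big(\ell-\partial_s\log\hat H(-1/z,s)|_{s=0}\big)$.

Write $d(z)=\operatorname{dist}(z,\{0,\lambda_1,\dots,\lambda_P\})$.

**Lemma 4.** Suppose $N\ge C\log P$, $d(z_0)>0$ and $\theta:=(1+r(z_0))/N\le c$. Let $\mathcal D$ be the disc $|z-z_0|\le d(z_0)/4$. There is an event $\mathcal G$, determined by $X$ and $\lambda$, on which $\hat{\mathfrak m}$ is analytic on $\mathcal D$, and such that
$$\Pr(\mathcal G^c)\le C\theta,\qquad \mathbb E\Big[\mathbf 1_{\mathcal G}\sup_{\mathcal D}|\hat{\mathfrak m}-\mathfrak m|\Big]\le\frac{C\sqrt\theta}{d(z_0)}.$$

The similarity is then recovered from contour integrals of $\hat{\mathfrak m}$. No eigenvector is estimated.

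## 5 Conclusion and Outlook

With a known power-law spectrum, $N$ Gaussian neurons determine individual overlaps up to index of order $\sqrt N$. They determine SVCCA up to rank of order $N(\log N)^{2/\alpha}$. No estimator improves either order in the worst case. For general spectra, the program (1) describes what sampling destroys, up to the losses in Theorem 1.

**Future Directions.** It remains to remove those losses, to treat each model rank separately for general spectra, and to allow both systems to be subsampled.

## 6 Limitations

The eigenvalues are assumed known. This strengthens the lower bounds, but the upper bounds do not include the cost of estimating the spectrum. The errors are worst-case over eigenbases, so a particular brain–model pair may be easier. Constants are not optimized, and we make no claim about performance at small $N$.

## Appendix A. Detailed Derivation of the Upper Bound

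We use the following fact twice. If $\xi$ is a standard Gaussian vector and $Y=\xi\xi^\top-I$, then $\mathbb E|\operatorname{Tr}AY|^2\le2\|A\|_F^2$ for every complex $A$. Covariance operators of independent factors tensorize. Hence, for independent copies $Y_1,\dots,Y_q$,
$$\mathbb E\big|\operatorname{Tr}[\mathcal A\,(Y_1\otimes\dots\otimes Y_q)]\big|^2\le2^q\|\mathcal A\|_F^2.\tag{3}$$
We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

### A.1 Proof of Lemma 4

**Orthogonal expansion.** Write the columns of $X$ as $\Sigma^{1/2}\xi_i$, and set
$$Y_i=\xi_i\xi_i^\top-I,\qquad \Sigma_s=\Sigma^{1/2}(I+sB)\Sigma^{1/2},\qquad K_s=(I+t\Sigma_s)^{-1}t\Sigma_s .$$
Let $\mathsf e(A_1,\dots,A_q)$ be the coefficient of $a_1\cdots a_q$ in $\det(I+\sum_i a_iA_i)$. It equals $q!\operatorname{Tr}[\Pi_q(A_1\otimes\dots\otimes A_q)]$, where $\Pi_q$ projects onto antisymmetric tensors. Define
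$$\Psi(K)=\sum_{J\subseteq[N]}\frac{\mathsf e(KY_i:i\in J)}{(N)_{|J|}} .$$

The matrices $\Sigma_s\xi_i\xi_i^\top$ have rank at most one, so
$$e_q\big(X^\top(I+sB)X\big)=\sum_{|J|=q}\mathsf e(\Sigma_s\xi_i\xi_i^\top:i\in J).$$
Substitute $\xi_i\xi_i^\top=I+Y_i$. For $q\le N$, the coefficient of $t^q$ in $\hat D$ becomes
$$\sum_{|J|\le q}\frac{\mathsf e\big((\Sigma_sY_i)_{i\in J},\Sigma_s,\dots,\Sigma_s\big)}{(N)_{|J|}\,(q-|J|)!},$$
with $q-|J|$ copies of $\Sigma_s$.

On the other hand, $\det(I+t\Sigma_s(I+E))=D\det(I+K_sE)$. Differentiate this at $E=0$ in the directions $(Y_i)_{i\in J}$. It follows that $D\,\Psi(K_s)$ is a polynomial in $(t,s)$, of degree at most $P$ in $s$, with the same coefficients of $t^q$ for $q\le N$. Hence $\hat H$ is the degree-$N$ Taylor polynomial of
$$H^\circ(t,s)=e^{-\tau t}D(t,s)\Psi(K_s).$$

**Second moments.** The summands of $\Psi(K)$ are orthogonal, and $\|\Pi_qK^{\otimes q}\|_F^2=e_q(K^*K)$. By (3),
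$$\mathbb E|\Psi(K)-1|^2\le\sum_{q=1}^N\frac{2^qq!}{(N)_q}\,e_q(K^*K).$$
We have $q!\,e_q(K^*K)\le\|K\|_F^{2q}$ and $(N)_q\ge\max\{(N/e)^q,q!\}$. Therefore
$$\|\Psi(K)-1\|_2\le\frac{C\|K\|_F}{\sqrt N}\quad\text{if }\|K\|_F^2\le\frac N{4e},\tag{4}$$
$$\|\Psi(K)\|_2^2\le\det(I+2K^*K)\quad\text{for every }K.\tag{5}$$

Now let $|z-z_0|\le d(z_0)/2$ and $t=-1/z$. Then $K:=K_0=\Sigma(\Sigma-z)^{-1}$ satisfies $\|K\|_F^2=r(z)\le4r(z_0)$. In the eigenbasis of $\Sigma$, the matrix $\dot K=\partial_sK_s|_{s=0}$ satisfies
$$|\dot K_{ij}|^2=|z|^2a_ia_jB_{ij}^2,\qquad a_i=\lambda_i/|\lambda_i-z|^2 .$$
Since $2a_ia_j\le a_i^2+a_j^2$ and $\sum_jB_{ij}^2\le1$, we get $\|\dot K\|_F\le|z|\sqrt{r(z)}/d(z)$. Apply (4) and Cauchy's formula to $\Psi(K+s\dot K)$ on the circle $|s|=d(z)/|z|$. This gives
$$\|\Psi(K)-1\|_2\le C\sqrt\theta,\qquad\big\|\partial_s\Psi(K_s)|_{s=0}\big\|_2\le C\sqrt\theta\,|z|/d(z).\tag{6}$$

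**Truncation.** Put $H=e^{-\tau t}D(t,0)$. Let $|t'|=6/|z_0|$, so that $|t'|\ge3|t|$, and let $s$ be real with $|s|\le1/P$. The eigenvalues $\mu_j$ of $\Sigma_s$ satisfy $|\mu_j-\lambda_j|\le\lambda_j/P$. By (5),
$$\frac{\|H^\circ(t',s)\|_2^2}{|H|^2}\le\big|e^{2\tau(t-t')}\big|\prod_j\frac{|1+t'\mu_j|^2+2|t'\mu_j|^2}{|1+t\lambda_j|^2}.$$
Write $K_{jj}=\lambda_j/(\lambda_j-z)$. If $\lambda_j>|z_0|/4$, the $j$th factor is at most $C|K_{jj}|^2\le\exp(C|K_{jj}|^2)$. If $\lambda_j\le|z_0|/4$, combine it with its share $|e^{2\lambda_j(t-t')}|$ of the prefactor. The linear terms cancel up to $C/P$, and the result is at most $\exp(C/P+C|K_{jj}|^2)$. The whole ratio is thus at most $e^{C\theta N}$.

For small $\theta$, Cauchy's coefficient bound now gives
$$\|H^\circ(t,s)-\hat H(t,s)\|_2\le2^{-N}|H|.$$
Bernstein's inequality for polynomials of degree $P$ on $[-1/P,1/P]$ bounds the $s$-derivative of this difference at $0$ by $P^22^{-N}|H|$.

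**Conclusion.** At $s=0$, set
$$V=\hat H/H,\qquad U=(\partial_s\hat H-\hat H\operatorname{Tr}BK)/H .$$
Then $\hat{\mathfrak m}-\mathfrak m=-U/(zV)$. Replacing $\hat H$ by $H^\circ$ turns $V$ and $U$ into $\Psi(K)$ and $\partial_s\Psi(K_s)|_{s=0}$. Since $|\operatorname{Tr}BK|\le\sqrt{PN}$, this replacement costs at most $2^{-N}(P^2+\sqrt{PN})\le\sqrt\theta$ in $L^2$. By (6) and $|z|\ge d(z)$,
$$\|V-1\|_2\le C\sqrt\theta,\qquad\|U/z\|_2\le C\sqrt\theta/d(z_0).$$
Both functions are analytic on $|z-z_0|\le d(z_0)/2$. Cauchy's formula gives the same bounds for their suprema over $\mathcal D$. Take $\mathcal G=\{\sup_{\mathcal D}|V-1|\le1/2\}$ and apply Chebyshev's inequality. ∎

**Integrating along a path.** To estimate $\int_\gamma\phi\,\mathfrak m\,dz$, cut $\gamma$ into consecutive arcs. An arc starting at $z_0$ has length $d(z_0)/4$, except that the last may be shorter. There are at most $1+C\int_\gamma|dz|/d(z)$ arcs. Apply Lemma 4 on each. An arc fails with probability at most $C\theta$, and otherwise contributes expected error at most $C\sqrt\theta\sup_{\rm arc}|\phi|$.

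### A.2 Proof of Theorem 1(b)

Let $L=C'\log\log nP$ for a large constant $C'$, and define
$$\chi(v)=\frac1{1+\exp(\sinh Lv)} .$$
On the strip $|\operatorname{Im}v|\le1/L$, this function is analytic and bounded by $3$. Indeed, if $|\sinh(L\operatorname{Re}v)|\le1$ then $|\operatorname{Im}\sinh Lv|<\pi/2$, and otherwise $|\operatorname{Re}\sinh Lv|>1/2$. Where also $|\operatorname{Re}v|\ge1/4$, it is within $P^{-4}$ of $\mathbf 1_{\operatorname{Re}v<0}$.

Let $p$ attain (1), so that $|p|\le\Delta_n\le P$ on $|v|\le2$. Put
$$h(v)=\chi(v+\tfrac12)+\big[\chi(v-\tfrac12)-\chi(v+\tfrac12)\big]\big(1-p(v)\big).$$
Since $\chi$ decreases on the real line, every $j\in W$ satisfies
$$|h(v_j)-\mathbf 1_{j>k}|\le|p(v_j)-\mathbf 1_{j\le k}|+P^{-4}.$$
Choose $a_\pm\in\pm[3/4,1]$ at distance at least $1/(10P)$ from every $v_j$. On the segment from $a_-$ to $a_-+i/L$ we have $|h-1|\le CP^{-3}$. On the corresponding segment at $a_+$ we have $|h|\le CP^{-3}$.

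**Bias.** Let $R=x+2\rho$, and let $\gamma$ be the polygonal path with vertices
$$-R,\quad -R+iR,\quad x+\rho a_-+iR,\quad x+\rho(a_-+i/L),\quad x+\rho(a_++i/L).$$
Set $\phi=1$ on the first three edges and $\phi(z)=h((z-x)/\rho)$ on the last. Close both pieces to the real axis along the two short segments. Cauchy's formula and reflection in the real axis give
$$-\frac1\pi\operatorname{Im}\int_\gamma\frac{\phi(z)\,dz}{z-\lambda_j}=\mathbf 1_{v_j<a_-}+h(v_j)\mathbf 1_{a_-<v_j<a_+}+O(P^{-2}).$$
Multiply by $b_j$ and sum. Then $-\pi^{-1}\operatorname{Im}\int_\gamma\phi\,\mathfrak m\,dz$ is within $\Delta_n+C$ of $\ell-T$.

**Noise.** On $\gamma$ we have $d(z)\ge c(|z-x|+\rho)/L$. Hence $|\lambda_j-x-i\rho|\le CL|\lambda_j-z|$, and $r(z)\le CL^2n$. Since $n\ge x^2/\rho^2$, the first three edges need $O(\log nL)$ arcs. The last edge needs $O(L)$ arcs, and $|\phi|\le C\Delta_n$ there.

Split the neurons into $\lceil L\rceil$ groups of size at least $CL^4n$. Within each group, $\theta\le c/L^2$ on every arc, and each arc fails with probability at most $1/4$. On each arc, use the first group for which $\mathcal G$ holds. The probability that some arc has no such group is at most $C(\log n+L)4^{-L}\le1/8$.

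The groups are independent, so the expected error off this failure event is at most
$$CL^{-1}(\log nL+L\Delta_n)\le C(\log n+\Delta_n).$$
Markov's inequality completes the proof. ∎

## Appendix B. Detailed Derivation of the Lower Bound

We assign the given eigenvalues to the model subspace in two ways that no test can distinguish. Lemma 5 shows that the gradient of the power of any test is nearly a polynomial in the eigenvalue. Lemma 6 joins the two assignments by a path along which such gradients have little effect.

### B.1 Divided differences of a test

Let $\zeta_j\in\mathbb R^N$ be independent standard Gaussian vectors. For measurable $\varphi$ with $|\varphi|\le1$ and positive numbers $\mu_j$, set
$$f(\mu)=\mathbb E\,\varphi(G),\qquad G=\sum_j\mu_j\zeta_j\zeta_j^\top .$$

**Lemma 5.** At each $\mu$ there are numbers $f[S]$, indexed by nonempty sets of indices, such that $f[j]=\partial_jf$ and
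$$f[S,i]-f[S,j]=(\mu_i-\mu_j)\,f[S,i,j]\tag{7}$$
for every set $S$, possibly empty, and distinct $i,j\notin S$. For $1\le q\le N+1$,
$$\sum_{j_1,\dots,j_q\ \rm distinct}(\mu_{j_1}\cdots\mu_{j_q})^2\,f[j_1,\dots,j_q]^2\le(8N)^q.\tag{8}$$

*Proof.* Let $\Gamma_S$ be the average of $\operatorname{Tr}\prod_{j\in S}(\zeta_j\zeta_j^\top-I)$ over all orderings of $S$. Define
$$f[S]=\frac{\mathbb E[\varphi(G)\Gamma_S]}{2\prod_{j\in S}\mu_j}.$$
Differentiating the density of $\sqrt{\mu_j}\,\zeta_j$ gives $f[j]=\partial_jf$.

First take $\varphi(G)=e^{-\operatorname{Tr}\Theta G/2}$ with $\Theta\succeq0$, and put $R_j=\Theta(I+\mu_j\Theta)^{-1}$. Under the law tilted by $\varphi$, the $\zeta_j$ are independent with covariances $I-\mu_jR_j$. Hence
$$f[S]=\tfrac12(-1)^{|S|}f\operatorname{Tr}\prod_{j\in S}R_j .$$
Now (7) follows from $R_i-R_j=-(\mu_i-\mu_j)R_iR_j$. Both sides of (7) integrate $\varphi$ against finite signed measures on the positive semidefinite cone. Uniqueness of Laplace transforms extends (7) to all bounded $\varphi$.

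The $\Gamma_S$ are orthogonal for distinct $S$. For $|S|=q$, $\Gamma_S$ has the form in (3), with $\mathcal A$ the average of the $(q-1)!$ operators that permute the tensor factors by a $q$-cycle. The trace of a permutation operator is $N$ raised to its number of cycles. These traces sum to $N(N+1)\cdots(N+q-1)$ over all permutations. Therefore
$$\mathbb E\,\Gamma_S^2\le2^q\,\frac{N(N+1)\cdots(N+q-1)}{(q-1)!}\le\frac{(8N)^q}{q!}.$$
Bessel's inequality gives (8). ∎

### B.2 A path between spectra with close moments

**Lemma 6.** Let $y_1<\dots<y_q$ and $y'_1<\dots<y'_q$ be $2q$ distinct points of $[-1,1]$. Suppose
$$\Big|\sum_iy_i^l-\sum_iy_i'^{\,l}\Big|\le\beta2^l\qquad(1\le l\le q).$$
There is a piecewise smooth path that moves each $y_i$ monotonically to $y_i'$ and satisfies
$$\int\Big|\sum_iF_t(y_i(t))\,\dot y_i(t)\Big|\,dt\le10\beta$$
for every measurable family of polynomials $F_t$ bounded by $1$ on the complex disc $|y|\le5$.

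*Proof.* Group the indices that have not yet arrived into maximal consecutive *runs* with the same direction of travel. Both lists are sorted. So if $i<j$ travel in opposite directions, the closed interval traversed by $i$ lies strictly to the left of that traversed by $j$.

When there are $l+1$ runs, choose one point from each, at positions $z_0<\dots<z_l$. Move these points by
$$\dot z_a=\pm\prod_{b\ne a}(z_a-z_b)^{-1}.$$
The velocities alternate in sign, so one choice of the common sign moves every chosen point toward its target. The points cannot collide, and their speeds are at least $2^{-l}$. When one arrives, regroup and repeat. The process ends after at most $q$ stages, and the number of runs never increases.

While there are $l+1$ runs, $\sum_aF(z_a)\dot z_a$ is, up to sign, a divided difference of $F$ of order $l$. It vanishes if $\deg F<l$, and it has modulus $1$ if $F$ is monic of degree $l$. For $F=F_t$, Cauchy's formula bounds it by $5\cdot4^{-l-1}$.

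It remains to bound the time spent with $l+1$ runs. At the start of that period, choose a monic $p$ of degree $l$ whose zeros separate the runs, and set
$$I(t)=\sum_i\int_{y_i(t)}^{y_i'}p(y)\,dy .$$
The nonzero terms all have the same sign, so $|I|$ decreases at unit rate throughout the period. Earlier stages had more runs and left $I$ unchanged. The period therefore lasts at most
$$|I(0)|\le\sum_{a=0}^l\binom la\beta2^{a+1}=2\beta3^l .$$
Finally, $\sum_{l\ge0}2\beta3^l\cdot5\cdot4^{-l-1}=10\beta$. ∎

### B.3 Proof of Theorem 1(a)

Put
$$\delta_j=|\lambda_j-x-i\rho|,\qquad\omega_j=\lambda_j^2/\delta_j^2,\qquad\Lambda=1+x^2/\rho^2 .$$
The weights $\omega_j$ sum to $n$ and are at most $\Lambda$. They form a unimodal sequence, because $1/\omega_j$ is a convex quadratic in $1/\lambda_j$.

If $\rho\le x/2$, then $\omega_j\ge\Lambda/10$ on $W$, and so $\Delta_n\le|W|\le10n/\Lambda$. If $\rho>x/2$, then $\Lambda\le5$. We may therefore assume $n\ge C_1\Lambda$ for a large constant $C_1$. Otherwise the claim is trivial or the hypothesis on $n$ fails.

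By monotonicity we may take $N=\lfloor\epsilon^2n/128\rfloor$. We choose the constant $\epsilon\le1/12$ first, then $C_1$, and then the constant in the theorem.

**Two assignments.** Let $s$ attain (2), extended by zero outside $W$. Let $A$ consist of those $j\in W$ with $j\equiv0\pmod4$ for which $\lfloor\frac14\sum_{i\le j}s_i^+\rfloor$ exceeds its value at $j-4$. Define $A'$ in the same way from $s^-$ and the indices $j\equiv1\pmod 4$. Since $|\sum_j s_j|\le1$, deleting $O(1)$ elements makes $|A|=|A'|$. Uniformly in $j$,
$$|A\cap[j]|-|A'\cap[j]|=\tfrac14\sum_{i\le j}s_i+O(1).\tag{9}$$
The function $v^l$ has total variation at most $2$ on $[-1,1]$. Summation by parts therefore gives, with $\beta$ an absolute constant,
$$\Big|\sum_{j\in A}v_j^l-\sum_{j\in A'}v_j^l\Big|\le\beta2^l\qquad(l\ge1).\tag{10}$$

Let $\mathcal R$ and $\mathcal R'$ be the indices congruent to $2$ and $3$ modulo $4$. By unimodality, each has total weight at least $n/4-C\Lambda\ge n/8$.

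The set $A\cup\mathcal R$ contains only even indices, and $A'\cup\mathcal R'$ only odd ones. So there is a set $S\supseteq A\cup\mathcal R$ of size $\lfloor P/2\rfloor$ that avoids $A'\cup\mathcal R'$. Put $S'=(S\setminus A)\cup A'$.

Under the first prior, $\Sigma$ has eigenvalues $(\lambda_j)_{j\in S}$ on the range of $B$ and the remaining eigenvalues on its kernel. The two blocks have independent Haar eigenbases. The second prior uses $S'$ instead. Both priors have exactly the prescribed spectrum. The target equals $|S\cap[k]|$ under the first and $|S'\cap[k]|$ under the second. By (9), these differ by at least $\Delta_n/4-C$.

Under either prior, the two blocks of $X$ are independent and rotation invariant. Given its $N\times N$ Gram matrix, each block is uniform on an orbit. We will show that each Gram law changes by at most $1/8$ in total variation. The laws of $X$ are then within $1/4$, so an estimator that succeeds with probability $3/4$ under both must have error at least $\Delta_n/8-C$.

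We treat the first block, whose Gram matrix has the law of $\sum_{j\in S}\lambda_j\zeta_j\zeta_j^\top$. The second block is handled identically, using $\mathcal R'$.

**The gradient is nearly polynomial.** Fix a test $\varphi$. Consider any $\mu$ in which the coordinates indexed by $A$ are positive and lie in $[x-\rho,x+\rho]$, while the others keep their values $\lambda_j$.

Let $m=\lfloor N/\Lambda\rfloor$. Draw $\pi_1,\dots,\pi_m$ from $\mathcal R$ without replacement, with probabilities proportional to $\omega_j$. The remaining weight is always at least $n/8-N\ge n/16$. Thus a given initial sequence has probability at most $\prod_a(16\omega_{\pi_a}/n)$. By (8), for $q\le m$ and $j\in A$,
$$\mathbb E_\pi\Big[f[\pi_1,\dots,\pi_q]^2\prod_{a\le q}\delta_{\pi_a}^2\Big]\le\epsilon^{2q},\qquad\mathbb E_\pi\Big[f[\pi_1,\dots,\pi_m,j]^2\prod_{a\le m}\delta_{\pi_a}^2\Big]\le\frac{8N\epsilon^{2m}}{\mu_j^2}.$$

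Average the Newton interpolation polynomials:
$$F(z)=\mathbb E_\pi\sum_{q=1}^mf[\pi_1,\dots,\pi_q]\prod_{a<q}(z-\lambda_{\pi_a}).$$
We have $\delta_i\ge\rho$, and $|z-\lambda_i|\le6\delta_i$ on $|z-x|\le5\rho$. By Cauchy–Schwarz, $|F|\le2\epsilon/\rho$ on this disc.

By (7), the interpolation remainder at $j\in A$ is $f[\pi_1,\dots,\pi_m,j]\prod_a(\mu_j-\lambda_{\pi_a})$. Since $|\mu_j-\lambda_i|\le2\delta_i$,
$$|\partial_jf-F(\mu_j)|\le\sqrt{8N}\,(2\epsilon)^m/\mu_j .$$

**Integrating the gradient.** By (10), Lemma 6 moves the eigenvalues indexed by $A$ to those indexed by $A'$. Ties are removed by an arbitrarily small perturbation, using the continuity of $f$. Write $a_i,a_i'$ for the two sorted lists of eigenvalues. The total change in $f$ is at most
$$20\beta\epsilon+\sqrt{8N}\,2^{-m}\sum_i|\log(a_i/a_i')| .$$
Choose $\epsilon$ so that the first term is at most $1/16$. For the second term, note that $m\ge c\epsilon^2n/\Lambda$.

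- If $\rho\le x/2$, there are at most $10n/\Lambda$ summands, each at most $C\Lambda^{-1/2}$. The term is at most $C(n/\Lambda)^{3/2}2^{-m}$, which is below $1/16$ for large $C_1$.
- If $\rho>x/2$, then $m\ge c\epsilon^2n$. The term is at most $\sqrt n\,P\log(\lambda_1/\lambda_P)\,2^{-m}$, which is below $1/16$ by the hypothesis on $n$.

This holds for every $\varphi$, so the total variation distance is at most $1/8$. ∎

## Appendix C. Power-Law Spectra

We prove Theorem 2. Put $g=x/k$ and $x_*=(\lambda_k+\lambda_{k+1})/2$. For $k/2\le j\le2k$ we have $\lambda_j\asymp x$, and consecutive eigenvalues are spaced by order $g$. Splitting the sum at $k/2$ and $2k$ gives
$$r(x_*+it)\le\frac{Ckx}{t+g},\qquad d(x_*+it)\ge c(t+g)\qquad(0\le t\le x).\tag{11}$$
Splitting at $j=t^{-1/\alpha}$ gives $r(-t)\le Ct^{-1/\alpha}$ for $0<t\le1$. Keeping only the indices $k\le j\le k+t/g$, or only $j\le t^{-1/\alpha}$, gives
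$$r(x+it)\ge\frac{ckx}t\quad(g\le t\le x),\qquad r(x+it)\ge ct^{-1/\alpha}\quad(x\le t\le1).\tag{12}$$
Adjacent rates in Theorem 2(a) agree up to constants when $k\asymp\sqrt N$ or $k\asymp N$. We may therefore shift the boundaries between regimes by constant factors.

### C.1 Upper bounds

Let $w=C_2k^2/N$ with $C_2$ large. In each case below, the events of Lemma 4 all hold with probability at least $7/8$. We bound the expected error on their intersection, and Markov's inequality finishes the proof.

**Case $w\le1$.** Let $\gamma$ have vertices $-x,\ -x+ix,\ x_*+ix,\ x_*$. Then
$$k-T=-\frac1\pi\operatorname{Im}\int_\gamma\mathfrak m\,dz .$$
The first two edges need $O(1)$ arcs, and $r\le Ck$ on them. The last edge needs $O(1)$ arcs for each dyadic value of $t+g$. By (11), the sums of $\theta$ and $\sqrt\theta$ over the arcs are dominated by geometric series. They are at most $Ck^2/N$ and $Ck/\sqrt N$, respectively. So the error in $T$ is at most $Ck/\sqrt N$.

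For part (b), take $B=|w_a\rangle\langle w_a|$ and integrate around the circle with center $\lambda_k$ through $x_*$. It needs $O(1)$ arcs and has $r\le Ck^2$, which gives the same bound. For $w>1$, the upper bound in (b) is trivial.

**Case $1\le w\le k$.** Stop the same path at $z_0=x_*+i\eta$, where $\eta=wg$. By (11), the sums of $\theta$ and $\sqrt\theta$ are at most $C/C_2$ and $C$. Define $\vartheta_j\in(-\pi,\pi)$ by $\tan(\vartheta_j/2)=(\lambda_j-x_*)/\eta$. Then
$$\operatorname{Im}\int_\gamma\mathfrak m\,dz=\frac12\sum_jb_j(\vartheta_j-\pi),\qquad e^{-i\vartheta_j}=-1+\frac{2i\eta}{z_0-\lambda_j}.$$
Recall that $\sum_jb_j=k$. The first identity estimates $\sum_jb_j\vartheta_j$ with error $O(1)$. Since $d(z_0)\ge\eta$, Cauchy's estimates on the disc at $z_0$ give $\sum_jb_j\eta^l(z_0-\lambda_j)^{-l}$ with error $C4^l$. The second identity then gives $\sum_jb_je^{\pm il\vartheta_j}$ with error $C9^l$.

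Consider the Jackson-type kernel
$$J(\vartheta)=c_m\sin^4(m\vartheta/2)\cot^4(\vartheta/2),\qquad\int_{-\pi}^\pi J=1 .$$
It is an even, nonnegative trigonometric polynomial of degree $2m$, and $c_m\le Cm^{-3}$. Hence
$$\int_\vartheta^\pi J\le C\big(1+m\tan(\vartheta/2)\big)^{-3}\qquad(0\le\vartheta<\pi).\tag{13}$$
The function $h(\vartheta)=\int_{-\pi}^\vartheta J$ equals $\vartheta/2\pi$ plus a trigonometric polynomial of degree $2m$ with bounded coefficients. So $\sum_jb_jh(\vartheta_j)$ can be estimated with error $C\,81^m$.

We bound its distance from $T$ using (13). The indices in $[k/2,2k]$ contribute at most $C(1+w/m)$. All other indices have $|\tan(\vartheta_j/2)|\ge ck/w$, and they contribute at most $Ck(w/mk)^3\le Cw/m$. Taking $m=\lceil c\log ew\rceil$ gives total error $Cw/\log(ew)$.

**Case $w\ge k$.** Take $\eta=(C_3/N)^\alpha$ with $C_3\ge C_2$ large. Then $x\le\eta\le1$, and Lemma 4 applies at $z_0=-\eta$. Define $\vartheta_j\in(0,\pi)$ by $\lambda_j=\eta\tan^2(\vartheta_j/2)$. Since
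$$\cos\vartheta_j=-1-\frac{2\eta}{z_0-\lambda_j},$$
Cauchy's estimates give $\sum_jb_j\cos l\vartheta_j$ with error $C^l$ for $l\ge1$.

Let $h$ be the circular convolution of $J$ with $\mathbf 1_{|\vartheta|\ge\vartheta_k}$. It is a cosine polynomial of degree $2m$ with bounded coefficients. By (13),
$$|h(\vartheta_j)-\mathbf 1_{j\le k}|\le C(1+m|\vartheta_j-\vartheta_k|)^{-3}.$$
We have $\vartheta_k\asymp(N/k)^{\alpha/2}$ and $|\vartheta_j-\vartheta_k|\ge c\,\vartheta_k\min\{1,|j-k|/k\}$. Using $\sum_jb_j=k$ again, the bias is at most $C(1+k/(m\vartheta_k))$.

Take $m=\lceil c\log N\rceil$, so that the noise is at most $C\sqrt N$. The error in $T/k$ is then at most $C(k/N)^{\alpha/2}/\log N$. Error $1$ is always achievable.

### C.2 Lower bounds

Fix the eigenvectors with $j>2k$, reveal them, and place them in the kernel of $B$. This only makes estimation easier, so we may assume $P=2k$.

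**A single rotation.** Let $B$ project onto the span of $u_1,\dots,u_{k-1}$ and $w_a=(u_k+u_{k+1})/\sqrt2$. Keeping $B$ fixed, rotate $u_k,u_{k+1}$ in their plane by an angle $\delta$. Both $T$ and $\tilde M_{ka}$ change by $\frac12\sin2\delta$. The Kullback–Leibler divergence between the two recordings is
$$N\sin^2\!\delta\;\frac{(\lambda_k-\lambda_{k+1})^2}{2\lambda_k\lambda_{k+1}}\le\frac{CN\delta^2}{k^2}.$$
Take $\delta=c\min\{1,k/\sqrt N\}$. By Pinsker's inequality, both minimax errors are at least $c\min\{1,k/\sqrt N\}$.

This proves the lower bound in (b), and the one in (a) when $k^2/N$ is bounded. For larger $k^2/N$ it gives $\mathcal E_N(k,k)\ge c$, which absorbs the additive constant in Theorem 1(a). Since $\lfloor P/2\rfloor=k$, we obtain $\mathcal E_N(k,k)\ge c\Delta_n$ for every $n\ge CN$. The hypothesis on $n$ follows from $N\ge C\log P$. It remains to bound $\Delta_n$ from below when $k^2/N$ is large.

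**Choice of window.** Choose $C_4$ large and then $c_1$ small.

- If $k\le C_4N$, take $\rho=c_1xk/N$ and $x_-=x-\rho/2$. Then $Cg\le\rho\le x/2$.
- If $k>C_4N$, take $\rho=(C_4N)^{-\alpha}$ and $x_-=x/2$. Then $\rho\ge x$.

By (12), $n:=r(x+i\rho)\ge CN$ in both cases. Parametrize the interval $\mathcal I=[x_-,x_-+\rho]\subseteq[\lambda_{2k},\lambda_1]$ by
$$\lambda=x_-+\rho\sin^2(\vartheta/2),\qquad0\le\vartheta\le\pi .$$
Let $\vartheta_0\le\pi/2$ correspond to $\lambda=x$, and put $Q=\rho\vartheta_0^2/g$. In the first case, $\vartheta_0=\pi/2$ and $Q\asymp k^2/N$. In the second, $\vartheta_0\asymp(N/k)^{\alpha/2}$ and $Q\asymp k$.

Because $\alpha\ge1$, the eigenvalue gap containing $\lambda\in\mathcal I$ has length at most
$$C\lambda^{1+1/\alpha}\le Cg(1+\vartheta/\vartheta_0)^4.\tag{14}$$

**A feasible point of (2).** With $\nu=\lceil1/\vartheta_0\rceil$, set
$$E(\vartheta)=\Big(\frac{\sin(\nu\vartheta/2)}{\nu\sin(\vartheta/2)}\Big)^4 .$$
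This is a polynomial of degree $2\nu-2$ in $\cos\vartheta$. It satisfies $E(\vartheta_0)\ge c$ and $E\le C(1+\vartheta/\vartheta_0)^{-4}$.

Let $m$ be the first integer above $C(\nu+\log eQ)$ with $|\cos m\vartheta_0|\ge1/2$. Since $\vartheta_0\le\pi/2$, we have $m\asymp\nu+\log eQ$. Define
$$\sigma(\lambda)=\frac cg\,E(\vartheta)\sin(m\vartheta)\,\mathbf 1_{\lambda\in\mathcal I},\qquad s_1=0,\qquad s_j=\int_{\lambda_j}^{\lambda_{j-1}}\sigma\quad(j\ge2).$$
Then $s$ is supported in $W$. By (14), for small $c$, the integral of $|\sigma|$ over each gap is at most $1/2$.

Since $d\lambda=\frac\rho2\sin\vartheta\,d\vartheta$, orthogonality of sines shows that $\sigma$ annihilates polynomials of degree at most $m/2$. In particular $\sum_js_j=0$. For $l\le m/2$, comparing the sum with the integral bounds $|\sum_js_jv_j^l|$ by half the total variation of $v^l$ on $[-1,1]$, and hence by $1$. For $l>m/2$, the sum is at most $\int|\sigma|\le CQ\le2^l$. Both $s$ and $-s$ are therefore feasible in (2).

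**Its value.** Put $\psi=E\sin\vartheta$. On $[0,\vartheta_0]$, Bernstein's inequality for $E$ gives $|\psi'|\le C$ and $|\psi''|\le C\nu$. Two integrations by parts yield
$$\int_0^{\vartheta_0}\psi(\vartheta)\sin m\vartheta\,d\vartheta=-\frac{\psi(\vartheta_0)\cos m\vartheta_0}{m}+O(m^{-2}).$$
This has modulus at least $c\vartheta_0/m$, because $m\vartheta_0$ exceeds a large constant. Consequently
$$\Delta_n\ge\Big|\sum_{j>k}s_j\Big|=\Big|\int_{x_-}^x\sigma\Big|\ge\frac{cQ}{m\vartheta_0}\ge cQ\min\Big\{1,\frac1{\vartheta_0\log eQ}\Big\}.$$

For $k\le C_4N$, this is of order $(k^2/N)/\log(ek^2/N)$. For $k>C_4N$, it is of order $k\min\{1,(k/N)^{\alpha/2}/\log k\}$. In the last expression $\log k$ may be replaced by $\log N$: the two are comparable when $k\le N^2$, and both minima are of order $1$ otherwise. Dividing by $k$ completes the proof of Theorem 2. ∎
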